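# Fixed point sets for which viscosity approximation needs no strong quasinonexpansiveness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyama and Kohsaka proved that the viscosity approximation method converges strongly for a sequence of Hilbert space mappings which is of strongly quasinonexpansive type and satisfies a demiclosedness condition (Z). We determine the common fixed point sets $F$ for which the word "strongly" can be deleted. Fix weights in $[0,1]$ that tend to zero and have divergent sum. The method converges for all sequences of quasinonexpansive self-mappings of the space with common fixed point set $F$ and property (Z) in exactly two cases. Either the algebraic affine hull of $F$ is the whole space, or $F$ is a closed hyperplane and the weights satisfy a parity condition. If $F$ is of neither kind, a single subgradient reflection makes the method fail for all weights. The first case follows from an extension of the theorem of Aoyama and Kohsaka, which we also apply to the hybrid steepest descent method.

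**MSC:** 47H09; 47H10; 47J25

**Keywords:** viscosity approximation method; quasinonexpansive mapping; affine hull; subgradient reflection; hybrid steepest descent method

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We consider the iteration given by $x_1\in C$ and

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n, \tag{1.1}$$

where the $S_n$ are quasinonexpansive with common fixed point set $F$, and the $f_n$ are contractions with respect to $F$ that agree on $F$. The scheme goes back to Halpern [2] and Moudafi [3].

Maingé [4] treated a relaxed quasinonexpansive mapping, and Wongchan and Saejung [5] a strongly quasinonexpansive one. Aoyama and Kohsaka [1] proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{S_n\}$ is of strongly quasinonexpansive type and satisfies the condition (Z). The later results known to us, such as [6–8], retain a hypothesis of this kind. It is the reason why the relaxed subgradient projections $\beta_nI+(1-\beta_n)P_{g,h}$ of [1, Example 4.5] must stay away from the reflection $\beta_n=-1$.

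That hypothesis concerns the mappings. We ask when the set $F$ can do its work instead: *for which $F$ does (1.1) converge for all quasinonexpansive sequences satisfying (Z)?* Call $F$ *generating* if its affine hull, taken without closure, is $H$. For $C=H$ and weights as above, Theorem 4.1 gives the complete answer.

- If $F$ is generating, the method always converges. Such a set may have empty interior, as the positive cone of $\ell^2$ does.
- If $F$ is a closed hyperplane, it always converges if and only if certain alternating sums of the weights tend to zero.
- For any other $F$, even one with dense affine hull, there is a subgradient reflection for which it fails whatever the weights are.

In Section 3, we prove the positive assertions. The first comes from Theorem 3.1, which contains [1, Theorem 3.1]. It replaces "for some point $p\in F$" in the definition of strongly quasinonexpansive type by "uniformly on bounded subsets of $F$". In Section 4, we construct the counterexamples. In Section 5, we treat a variational inequality problem.

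The size of the target set is known to matter for iterations without an anchor. Motzkin and Schoenberg [9] showed that their reflection method terminates for full-dimensional polyhedra. Raĭk's theorem says that a Fejér monotone sequence converges strongly if the set has an interior point [10, Proposition 5.10]. For dense affine hulls and for codimension one, see [11, 12]. These results do not apply to (1.1), whose distance from a Fejér monotone scheme need not be summable. It is also known that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ do not suffice for all nonexpansive mappings [13].

## 2 Preliminaries

Throughout, $H\ne\{0\}$. For a nonempty closed convex set $F$, we write $P_F$ for the metric projection and $d_F$ for the distance function. All our statements are invariant under translation, so we move the origin freely.

A mapping $S$ is *quasinonexpansive* if $\operatorname{Fix}(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(S)$. Its fixed point set is then closed and convex [14]. Let $S_n\colon C\to C$ be quasinonexpansive with $F=\bigcap_n\operatorname{Fix}(S_n)\ne\emptyset$. In the following definitions, $\{z_n\}$ ranges over the bounded sequences in $C$.

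- $\{S_n\}$ satisfies the *condition* (Z) if $S_nz_n-z_n\to0$ implies that all weak cluster points of $\{z_n\}$ lie in $F$.
- $\{S_n\}$ is of *strongly quasinonexpansive type* if $S_nz_n-z_n\to0$ whenever $\|z_n-p\|^2-\|S_nz_n-p\|^2\to0$ for some $p\in F$.
- $\{S_n\}$ satisfies the *condition* (U) if $S_nz_n-z_n\to0$ whenever $\|z_n-p\|^2-\|S_nz_n-p\|^2\to0$ uniformly for $p$ in each bounded subset of $F$.

The first two notions are those of [1]; see [1, Remark 2.5] for the squares. The second clearly implies the third. Both (Z) and (U) can be applied along a subsequence of indices, by taking $z_n$ to be a fixed element of $F$ at the other indices.

A sequence of mappings $f_n\colon C\to C$ is a *stable sequence of contractions with respect to $F$* if there is $\theta\in[0,1)$ such that

$$f_n(p)=f_1(p),\qquad\|f_n(x)-f_n(p)\|\le\theta\|x-p\|$$

for all $n$, $x\in C$, and $p\in F$. Then $P_F\circ f_1$ has a unique fixed point in $F$.

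A sequence $\{\alpha_n\}$ in $[0,1]$ is *admissible* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$. A *window* is a finite interval $W$ of $\mathbb N$ with $\sum_{k\in W}\alpha_k\le1$. Limits over windows are taken as $\min W\to\infty$. We call $\{\alpha_n\}$ *balanced* if

$$\lim_W\sum_{k\in W}(-1)^k\alpha_k=0 .$$

Pairing consecutive terms shows that an admissible sequence is balanced if $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$. The sequence $(2+(-1)^n)/(n+2)$ is admissible but not balanced.

Let $g\colon H\to\mathbb R$ be continuous and convex with $\{g\le0\}\neq\emptyset$, and let $h$ be a selection of $\partial g$. The *subgradient projection* $P_{g,h}$ fixes the points of $\{g\le0\}$ and sends any other $x$ to $x-g(x)h(x)/\|h(x)\|^2$. The *subgradient reflection* is $R_{g,h}=2P_{g,h}-I$. We use the following known facts; see [1, Section 4, (S1)–(S3)].

- $R_{g,h}$ is quasinonexpansive, with fixed point set $\{g\le0\}$.
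- If $g$ is bounded on bounded sets, $z_n\rightharpoonup z$, and $P_{g,h}z_n-z_n\to0$, then $g(z)\le0$.

**Lemma 2.1** *Let $F$ be closed and convex with $0\in F$, and put $K=\{p\in F:\|p\|\le1\}$.*

(i) *If $F$ is generating, there is $r>0$ such that*

$$2r\|x-y\|\le\sup_{p\in K}\bigl(\|x-p\|^2-\|y-p\|^2\bigr) \tag{2.1}$$

*whenever $\|y-p\|\le\|x-p\|$ for all $p\in K$.*

(ii) *If $F$ is not generating, then $\inf_{\|e\|=1}\sup_{p\in K}|\langle p,e\rangle|=0$.*

*Proof* The set $K-K$ is symmetric, convex, and weakly compact. The affine hull of $F$ is $\bigcup_nn(K-K)$.

In case (i), Baire's theorem shows that $K-K$ contains a closed ball of some radius $r>0$ about $0$. Put $D(p)=\|x-p\|^2-\|y-p\|^2$. For $p,q\in K$,

$$2\langle y-x,p-q\rangle=D(p)-D(q)\le D(p),$$

and (2.1) follows.

In case (ii), there are points $y\notin K-K$ of arbitrarily small norm. Separation gives a unit vector $e$ with $\langle z,e\rangle\le\|y\|$ on $K-K$, and $K-K$ contains $\pm K$. □

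The proof of the next lemma is the familiar argument that a ball of a Hilbert space contains no large separated dyadic trees; see James [15].

**Lemma 2.2** *Let $X_0,\dots,X_N$ and $Q_1,\dots,Q_N$ be vectors in a Hilbert space with $\|X_i\|\le M$ and $\|Q_j\|\le R$, and let $\varepsilon>0$. Suppose that, for every $j$, the number $\langle X_i,Q_j\rangle$ is nonincreasing in $i$ and $\langle X_{j-1}-X_j,Q_j\rangle\ge\varepsilon$. Then $N<2^{1+(2MR/\varepsilon)^2}$.*

*Proof* Write $A(I)$ for the mean of the $X_i$ over an interval $I$ of indices. Suppose that $I$ has two equal halves $I'$ and $I''$, and let $j=\min I''$. By monotonicity, $\langle A(I')-A(I''),Q_j\rangle\ge\varepsilon$. The parallelogram law gives

$$\max\{\|A(I')\|^2,\|A(I'')\|^2\}\ge\|A(I)\|^2+\frac{\varepsilon^2}{4R^2}.$$

Choose $m$ with $2^m\le N+1<2^{m+1}$. Start with $\{0,\dots,2^m-1\}$ and pass $m$ times to the half whose mean has the larger norm. This yields $m\varepsilon^2/(4R^2)\le M^2$. □

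We also need a form of Xu's lemma [16] with an averaged hypothesis, of the kind used by Kushner and Clark [17].

**Lemma 2.3** *Let $\{\alpha_n\}$ be admissible, $0<c\le1$, and $0\le\xi_{n+1}\le(1-c\alpha_n)\xi_n+\alpha_n\delta_n$ for all $n$. If $\limsup_W\sum_{k\in W}\alpha_k\delta_k\le0$, then $\xi_n\to0$.*

*Proof* Given $\varepsilon>0$, choose $N\ge2$ such that $\alpha_n\le1/2$ for $n\ge N$ and $\sum_W\alpha_k\delta_k\le\varepsilon$ whenever $\min W\ge N$. Let $W=\{n,\dots,m\}$ be such a window. The numbers $\pi_k=\prod_{j=k+1}^m(1-c\alpha_j)$ lie in $[0,1]$ and are nondecreasing in $k$. Hence $\sum_W\pi_k\alpha_k\delta_k$ is a convex combination of sums over final segments of $W$, and is at most $\varepsilon$. Therefore

$$\xi_{m+1}\le\exp\Bigl(-c\sum_{k\in W}\alpha_k\Bigr)\xi_n+\varepsilon .$$

Divide $\{N,N+1,\dots\}$ into consecutive windows with $\sum_W\alpha_k\ge1/2$. Applying the inequality to these windows and to their initial segments gives $\limsup_n\xi_n\le\varepsilon/(1-e^{-c/2})+\varepsilon$. □

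## 3 Strong convergence without strong quasinonexpansiveness

This section contains two convergence theorems.

**Theorem 3.1** *Let $S_n\colon C\to C$ be quasinonexpansive mappings with $F=\bigcap_n\operatorname{Fix}(S_n)\ne\emptyset$, and suppose that $\{S_n\}$ satisfies* (Z). *Let $\{\alpha_n\}$ be admissible, $\{f_n\}$ a stable sequence of contractions with respect to $F$, and $\{x_n\}$ defined by* (1.1). *If $\{S_n\}$ satisfies* (U), *then $\{x_n\}$ converges strongly to the fixed point $w$ of $P_F\circ f_1$.*

**Theorem 3.2** *Theorem 3.1 remains true if* (U) *is replaced by the assumption that $F$ is a closed hyperplane of $H$ and $\{\alpha_n\}$ is balanced.*

We begin with some lemmas. Move the origin to $w$, and put

$$y_n=S_nx_n,\qquad v=f_1(0),\qquad D_n(p)=\|x_n-p\|^2-\|y_n-p\|^2 .$$

Thus $D_n(p)\ge0$ and $\langle p,v\rangle\le0$ for $p\in F$. Since

$$\|x_{n+1}\|\le(1-(1-\theta)\alpha_n)\|x_n\|+\alpha_n\|v\|,$$

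the sequence $\{x_n\}$ is bounded. Fix $M>0$ bounding the norms of $v$, $x_n$, $y_n$, and $f_n(x_n)$. Then

$$\|x_{n+1}-y_n\|\le2M\alpha_n. \tag{3.1}$$

**Lemma 3.3** *If $\limsup_W\sum_{k\in W}\alpha_k\langle y_k,v\rangle\le0$, then $x_n\to0$.*

*Proof* As in [1, Lemma 3.2], we have $\langle y_n,f_n(x_n)\rangle\le\theta\|x_n\|^2+\langle y_n,v\rangle$. Hence

$$\begin{aligned}\|x_{n+1}\|^2&\le\bigl((1-\alpha_n)^2+2\theta\alpha_n(1-\alpha_n)\bigr)\|x_n\|^2+2\alpha_n(1-\alpha_n)\langle y_n,v\rangle+M^2\alpha_n^2\\&\le(1-(1-\theta)\alpha_n)\|x_n\|^2+\alpha_n\bigl(2\langle y_n,v\rangle+4M^2\alpha_n\bigr).\end{aligned}$$

Since $\sum_W\alpha_k^2\le\max_W\alpha_k\to0$, Lemma 2.3 applies. □

In [1] one shows that $S_nx_n-x_n\to0$. Here we show instead that only boundedly many steps in each window can have $\langle y_n,v\rangle\ge\delta$.

**Lemma 3.4** *Assume* (U), *and let $\delta>0$. There is $i\in\mathbb N$ such that, whenever $n\ge i$ and $\langle y_n,v\rangle\ge\delta$, some $p\in F$ with $\|p\|\le i$ satisfies $D_n(p)\ge1/i$.*

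*Proof* Otherwise there is a subsequence along which $\langle y_n,v\rangle\ge\delta$ and $D_n\to0$ uniformly on bounded subsets of $F$. Along it, $y_n-x_n\to0$ by (U). By (Z), it has a weak cluster point $z\in F$. Then $\langle z,v\rangle\ge\delta$, which is impossible. □

**Lemma 3.5** *For each $i\in\mathbb N$, there is $N_i$ with the following property. Every window contains at most $N_i$ indices $k$ such that $D_k(p)\ge1/i$ for some $p\in F$ with $\|p\|\le i$.*

*Proof* Put $L=4M(M+i)$. For $p\in F$ with $\|p\|\le i$, (3.1) gives

$$\|x_{k+1}-p\|^2\le\|y_k-p\|^2+L\alpha_k .$$

Let $W=\{n,\dots,m\}$ be a window. For $n\le k\le m+1$, define vectors in $H\times\mathbb R$ by

$$Y_k=\Bigl(-2x_k,\ \|x_k\|^2-L\sum_{l=n}^{k-1}\alpha_l\Bigr).$$

Then $\|Y_k\|\le2M+M^2+L$. For $k\in W$ and $p$ as above,

$$\langle Y_k-Y_{k+1},(p,1)\rangle=\|x_k-p\|^2-\|x_{k+1}-p\|^2+L\alpha_k\ge D_k(p)\ge0 .$$

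Let $k_1<\dots<k_N$ be the indices in question, with corresponding points $p_1,\dots,p_N$, and put $k_{N+1}=m+1$. Lemma 2.2 applies with $X_j=Y_{k_{j+1}}$, $Q_j=(p_j,1)$, $R=i+1$, and $\varepsilon=1/i$. The resulting bound does not depend on $W$. □

*Proof of Theorem 3.1* Let $\delta>0$, and take $i$ from Lemma 3.4. By Lemma 3.5, every window with $\min W\ge i$ satisfies

$$\sum_{k\in W}\alpha_k\langle y_k,v\rangle\le\delta+N_iM^2\max_{k\in W}\alpha_k .$$

Since $\alpha_k\to0$ and $\delta$ is arbitrary, Lemma 3.3 gives the conclusion. □

*Proof of Theorem 3.2* Write $F=e^\perp$ with $\|e\|=1$, and put $\tau_n=\langle x_n,e\rangle$ and $\sigma_n=\langle y_n,e\rangle$. The vector $v$ is a multiple of $e$. By Lemma 3.3, it therefore suffices to show that $\lim_W\sum_W\alpha_k\sigma_k=0$.

The affine function $D_n$ is nonnegative on the subspace $F$, so it is constant there. Thus $y_n-x_n=(\sigma_n-\tau_n)e$ and $l_n:=|\tau_n|-|\sigma_n|\ge0$. By (3.1), $|\tau_{n+1}-\sigma_n|\le2M\alpha_n$. Telescoping gives

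$$\sum_{k\in W}l_k\le3M\quad\text{for every window }W. \tag{3.2}$$

Fix $\delta>0$. By (Z), there are $\eta\in(0,2M]$ and $N$ such that $|\sigma_n-\tau_n|\ge\eta$ whenever $n\ge N$ and $|\tau_n|>\delta$. Let $\psi(t)=\operatorname{sgn}(t)\max\{|t|-\delta,0\}$, which is odd and $1$-Lipschitz. We claim that

$$|\psi(\tau_n)+\psi(\sigma_n)|\le(2M/\eta)\,l_n\qquad(n\ge N). \tag{3.3}$$

If $|\tau_n|\le\delta$, the left side vanishes. If $\sigma_n\tau_n\le0$, it is at most $|\tau_n+\sigma_n|=l_n$. In the remaining case it is at most $2M$, while $l_n=|\tau_n-\sigma_n|\ge\eta$. This proves the claim.

Put $c_k=(-1)^k\psi(\sigma_k)$. Then $|c_k|\le M$, and for $k\ge N$,

$$|c_{k+1}-c_k|\le|\psi(\sigma_{k+1})+\psi(\tau_{k+1})|+|\tau_{k+1}-\sigma_k|\le(2M/\eta)l_{k+1}+2M\alpha_k .$$

By (3.2), the variation of $\{c_k\}$ on a window with $\min W\ge N$ is at most $6M^2/\eta+2M$. Summation by parts yields

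$$\Bigl|\sum_{k\in W}\alpha_k\psi(\sigma_k)\Bigr|=\Bigl|\sum_{k\in W}(-1)^k\alpha_kc_k\Bigr|\le\Bigl(3M+\frac{6M^2}{\eta}\Bigr)\max_{W'\subset W}\Bigl|\sum_{k\in W'}(-1)^k\alpha_k\Bigr|,$$

where $W'$ ranges over subintervals. The right side tends to zero because $\{\alpha_n\}$ is balanced. As $|\sigma_k-\psi(\sigma_k)|\le\delta$, we obtain $\limsup_W|\sum_W\alpha_k\sigma_k|\le\delta$. □

If $F$ is generating, then (2.1) with $x=z_n$ and $y=S_nz_n$ shows that (U) holds automatically. We thus have the following.

**Corollary 3.6** *Theorem 3.1 remains true if* (U) *is replaced by the assumption that $F$ is generating.*

**Remark 3.7** For every generating closed convex set $F\ne H$, the constant sequence $S_n=2P_F-I$ satisfies (U) and (Z). It is not of strongly quasinonexpansive type, since it moves each $x\notin F$ without changing its distance from $P_Fx$. Hence Theorem 3.1 is strictly more general than [1, Theorem 3.1].

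## 4 Characterization of the fixed point sets

In this section, $C=H$. Our main result is the following.

**Theorem 4.1** *Let $F$ be a nonempty closed convex subset of $H$ and $\{\alpha_n\}$ an admissible sequence. The following are equivalent.*

(i) *For every sequence of quasinonexpansive mappings $S_n\colon H\to H$ with $\bigcap_n\operatorname{Fix}(S_n)=F$ satisfying* (Z), *every stable sequence $\{f_n\}$ of contractions with respect to $F$, and every $x_1$, the sequence* (1.1) *converges strongly to the fixed point of $P_F\circ f_1$.*

(ii) *For every Lipschitz convex function $g$ with $\{g\le0\}=F$, every selection $h$ of $\partial g$, and every $u\in H$, the sequence*

$$x_1=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)R_{g,h}x_n \tag{4.1}$$

*converges weakly to a point of $F$.*

(iii) *$F$ is generating, or $F$ is a closed hyperplane and $\{\alpha_n\}$ is balanced.*

The essential part of (ii)⇒(iii) is a construction that does not depend on the weights.

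**Theorem 4.2** *Let $F$ be a nonempty closed convex set which is neither generating nor a closed hyperplane. Then there are a Lipschitz convex function $g$ with $\{g\le0\}=F$, a selection $h$ of $\partial g$, a point $u$, and $\gamma>0$ with the following properties.*

(i) *$\|x-R_{g,h}x\|\ge\gamma\,d_F(x)$ for all $x\in H$.*

(ii) *There is a closed half space at positive distance from $F$ which contains the sequence* (4.1) *for every choice of $\{\alpha_n\}$ in $[0,1]$.*

We first put $F$ in a normal form. A set with dense affine hull need not lie in any slab, but if it is not generating, it lies in arbitrarily thin wedges. This is a variant of Krein's duality between generating and normal cones [18, Chapter V]. We give a direct proof.

**Lemma 4.3** *Let $F$ be as in Theorem 4.2. After a translation, there are $\rho>0$, a unit vector $a$, and unit vectors $e_j\perp a$ $(j\in J)$ such that $\langle z,a\rangle\le-\rho$ for all $z\in F$ and one of the following holds.*

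(I) *$J=\{1,2\}$, $e_2=-e_1$, and $\langle z,e_1\rangle=0$ for all $z\in F$.*

(II) *$J=\mathbb N$, $\{e_j\}$ is orthonormal, and $|\langle z,e_j\rangle|\le2^{-j-3}|\langle z,a\rangle|$ for all $z\in F$ and $j\in J$.*

*Proof* Suppose first that $F$ lies in a closed hyperplane $V$. Move the origin to a point of $V\setminus F$. Then (I) holds with $\rho=\|P_F0\|$, $a=-P_F0/\rho$, and $e_1$ a unit normal of $V$.

Otherwise the affine hull of $F$ is dense. Assume that $0\in F$, and put $\varepsilon_k=4^{-k}$. By Lemma 2.1(ii), there are unit vectors $u_k$ with $|\langle p,u_k\rangle|\le\varepsilon_k^2$ for all $p\in K$. The points $p_k=P_Fu_k$ and $q_k=P_F(-u_k)$ belong to $K$. For $z\in F$, the projection inequality gives

$$\langle z,u_k-p_k\rangle\le\langle p_k,u_k\rangle-\|p_k\|^2\le\varepsilon_k^2-\|p_k\|^2 .$$

Taking $z=0$, we get $\|p_k\|\le\varepsilon_k$. In the same way, $\|q_k\|\le\varepsilon_k$ and $\langle z,-u_k-q_k\rangle\le\varepsilon_k^2$.

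Put $d_k=u_k-p_k$ and $\ell_k(z)=2\varepsilon_k^2+\langle z,p_k+q_k\rangle$. On $F$ we have

$$\langle z,d_k\rangle\le\varepsilon_k^2,\qquad-\langle z,d_k\rangle\le\ell_k(z)-\varepsilon_k^2 .$$

Hence $\ell_k\ge0$ and $|\langle z,d_k\rangle|\le\varepsilon_k^2+\ell_k(z)$ on $F$. The function $\ell=1+\sum_k2^k\ell_k$ is continuous and affine, and

$$\ell(z)\ge1,\qquad|\langle z,d_k\rangle|\le2^{-k}\ell(z)\qquad(z\in F). \tag{4.2}$$

If $\ell$ is constant, add to it a nonconstant continuous affine function that is nonnegative on $F$. This is possible because $F\ne H$, and it preserves (4.2). We may thus write $\ell(z)=\ell(0)-\mu\langle z,a\rangle$ with $\mu>0$ and $\|a\|=1$.

Define $\nu(d)=\sup_{z\in F}|\langle z,d\rangle|/\ell(z)$. This is a seminorm on the subspace $Y=\{\nu<\infty\}$. We have $\nu(d_k)\to0$ and $\|d_k\|\to1$. Since $F$ spans a dense subspace, (4.2) also gives $d_k\rightharpoonup0$.

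Let $G$ be a finite-dimensional subspace of $H$, and let $\Lambda\colon P_G(Y)\to Y$ be a linear right inverse of $P_G$. The vectors $d_k'=d_k-\Lambda P_Gd_k$ are orthogonal to $G$. Now $P_Gd_k\to0$, and every seminorm on the finite-dimensional space $P_G(Y)$ is continuous. Therefore $\|d_k'\|\to1$ and $\nu(d_k')\to0$.

Consequently, we can choose recursively orthonormal vectors $e_j\perp a$ with $\nu(e_j)\le2^{-j-3}/\mu$. Finally, move the origin to $(\ell(0)/\mu)a$. This leaves the functions $\langle\cdot,e_j\rangle$ unchanged and turns $\ell$ into $-\mu\langle\cdot,a\rangle$. Hence (II) holds with $\rho=1/\mu$. □

*Proof of Theorem 4.2* We use the normal form of Lemma 4.3. In case (I), put $j^+=3-j$ and $s_j=1/2$. In case (II), put $j^+=j+1$ and $s_j=1/2+2^{-j-1}$. In both cases,

$$\langle e_k,e_{k^+}\rangle\le0,\qquad\text{and}\qquad\langle e_k,e_j\rangle\le0\le\langle e_k,e_{j^+}\rangle\quad(j\ne k). \tag{4.3}$$

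Let $b_j=s_ja+(1-s_j^2)^{1/2}e_j$, and let $\Sigma_j$ be the convex cone generated by $a$ and $b_j$. Its unit vectors are the vectors $v=sa+(1-s^2)^{1/2}e_j$ with $s_j\le s\le1$. Define

$$g_0(x)=\sup\Bigl\{\frac{\langle x,v-b_{j^+}\rangle}{1-s_{j^+}}:j\in J,\ v\in\Sigma_j,\ \|v\|=1\Bigr\}. \tag{4.4}$$

Since $s_j\le3/4$, this function is convex and $8$-Lipschitz.

We first check that $g_0\le0$ on $F$. Let $z\in F$. In case (I), $\langle z,v-b_{j^+}\rangle=(s-1/2)\langle z,a\rangle\le0$. In case (II), $s-s_{j+1}\ge2^{-j-2}$, and so

$$\langle z,v-b_{j+1}\rangle\le\bigl(-2^{-j-2}+2^{-j-3}+2^{-j-4}\bigr)|\langle z,a\rangle|\le0 .$$

Next, let $0\ne x\in\Sigma_k$, and write $x=\xi a+\zeta e_k$ with $\xi>0$ and $\zeta\ge0$. By (4.3), every term of (4.4) with $j\ne k$ is at most $\xi$, while the term with $j=k$ and $v=a$ is at least $\xi$. Among the terms with $j=k$, the largest has $v=x/\|x\|$. Hence

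$$g_0(x)=\langle x,h_k(x)\rangle\ge\xi\ge\frac{\|x\|}2,\qquad\text{where}\quad h_k(x)=\frac{x/\|x\|-b_{k^+}}{1-s_{k^+}}. \tag{4.5}$$

Put $c=1/(2+4d_F(0))$ and $g=\max\{g_0,c\,d_F\}$. Then $g$ is convex and $8$-Lipschitz, and $\{g\le0\}=F$. Let

$$E=\Bigl\{x\in\bigcup_k\Sigma_k:\|x\|\ge1/2\Bigr\}.$$

For $x\in E$, we have $c\,d_F(x)\le c(\|x\|+d_F(0))\le\|x\|/2$, so $g(x)=g_0(x)$. Let $k$ be the least index with $x\in\Sigma_k$, and set $h(x)=h_k(x)$. This is a subgradient of $g$ at $x$, because the linear function $\langle\cdot,h_k(x)\rangle$ lies below $g$ and agrees with it at $x$. Outside $E$, choose $h(x)\in\partial g(x)$ arbitrarily.

For $x\notin F$, we have $\|x-R_{g,h}x\|=2g(x)/\|h(x)\|\ge(c/4)d_F(x)$. This proves (i).

For $x\in E$, (4.5) shows that $R_{g,h}x$ is the mirror image of $x$ in the hyperplane $(x/\|x\|-b_{k^+})^\perp$. This mirror interchanges the unit vectors $x/\|x\|$ and $b_{k^+}$. Thus

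$$R_{g,h}x=\|x\|\,b_{k^+}.$$

Take $u=a\in E$. If $x_n\in E$, with index $k$, then $x_{n+1}=\alpha_na+(1-\alpha_n)\|x_n\|b_{k^+}$ lies in $\Sigma_{k^+}$, and

$$\|x_{n+1}\|\ge\langle x_{n+1},b_{k^+}\rangle=\alpha_ns_{k^+}+(1-\alpha_n)\|x_n\|\ge1/2 .$$

By induction, $x_n\in E$ for all $n$. Hence $\langle x_n,a\rangle\ge1/4$, whereas $\langle z,a\rangle\le-\rho$ on $F$. This proves (ii). □

*Proof of Theorem 4.1* Corollary 3.6 and Theorem 3.2 give (iii)⇒(i). For (i)⇒(ii), take $S_n=R_{g,h}$ and $f_n\equiv u$, and use the facts recalled in Section 2.

Assume (ii), and suppose that $F$ is not generating. By Theorem 4.2, $F$ is a closed hyperplane, say $F=e^\perp$ with $\|e\|=1$. Take $g=|\langle\cdot,e\rangle|$ and $u=e$. Then $R_{g,h}$ is the orthogonal reflection in $F$. The numbers $\tau_n=\langle x_n,e\rangle$ tend to zero by (ii), and they satisfy

$$\tau_{n+1}+\tau_n=\alpha_n(1+\tau_n).$$

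Multiplying by $(-1)^n$ and summing over a window $\{n,\dots,m\}$, we obtain

$$\Bigl|\sum_{k=n}^m(-1)^k\alpha_k\Bigr|\le|\tau_n|+|\tau_{m+1}|+\sup_{k\ge n}|\tau_k|\to0 .$$

Thus $\{\alpha_n\}$ is balanced. □

**Example 4.4** In finite dimensions, a convex set is generating exactly when it has an interior point. In infinite dimensions, neither the interior nor the closed affine hull decides the matter.

- The positive cones of $\ell^2$ and $L^2(0,1)$ have empty interior. They are generating, since $x=x^+-x^-$. So Theorem 4.1(i) holds for them with all admissible weights.
- The cone of nonincreasing sequences in $\ell^2$ spans a dense subspace. It is not generating, since differences of its elements have bounded variation and $((-1)^i/i)_i$ does not. So Theorem 4.1(ii) fails for it with all weights. For the behavior of Fejér monotone sequences with respect to such a cone, see [11, Example 2.15].

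## 5 Application to a variational inequality problem

We now apply Corollary 3.6 to the hybrid steepest descent method [19, 20].

**Problem 5.1** Let $A\colon H\to H$ be $\kappa$-strongly monotone and $\eta$-Lipschitz, where $0<\eta^2<2\kappa$. Let $g_1,\dots,g_m$ be continuous convex functions on $H$ that are bounded on bounded sets, and suppose that $F=\bigcap_i\{g_i\le0\}$ is nonempty. Find $z\in F$ such that $\langle y-z,Az\rangle\ge0$ for all $y\in F$.

Here $I-A$ is a contraction, and the unique solution is the fixed point of $P_F(I-A)$; see [1, Section 4]. In the next theorem, every factor may be a full reflection, and no Slater condition is imposed.

**Theorem 5.2** *In Problem 5.1, suppose that $F$ is generating. Let $h_i$ be a selection of $\partial g_i$, let $-1\le\beta_{n,i}\le b<1$, and put*

$$T_{n,i}=\beta_{n,i}I+(1-\beta_{n,i})P_{g_i,h_i},\qquad S_n=T_{n,m}\cdots T_{n,1}.$$

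*If $\{\alpha_n\}$ is admissible, then every sequence satisfying*

$$x_{n+1}=S_nx_n-\alpha_nAS_nx_n$$

*converges strongly to the solution of Problem 5.1.*

*Proof* Each $T_{n,i}$ is a convex combination of $I$ and $R_{g_i,h_i}$, so it does not increase distances to points of $F$. Assume that $0\in F$, and take $K$ and $r$ from Lemma 2.1(i). Given $z_0\in H$, put $z_i=T_{n,i}z_{i-1}$. For $p\in K$,

$$\|z_{i-1}-p\|^2-\|z_i-p\|^2\le\|z_0-p\|^2-\|S_nz_0-p\|^2\le2(\|z_0\|+1)\|S_nz_0-z_0\|.$$

Hence (2.1) gives

$$(1-b)\|P_{g_i,h_i}z_{i-1}-z_{i-1}\|\le\|z_i-z_{i-1}\|\le r^{-1}(\|z_0\|+1)\|S_nz_0-z_0\| . \tag{5.1}$$

If $S_nz_0=z_0$, then all the $z_i$ coincide and lie in $F$. Thus $\operatorname{Fix}(S_n)=F$, and $S_n$ is quasinonexpansive.

Now let $z_0$ run through a bounded sequence, indexed by $n$, for which $S_nz_0-z_0\to0$. By (5.1), we have $z_i-z_0\to0$ and $P_{g_i,h_i}z_{i-1}-z_{i-1}\to0$ for each $i$. Every weak cluster point therefore satisfies all the constraints, so (Z) holds.

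As in [1, Theorem 4.3], the mappings $f_n=(I-A)S_n$ form a stable sequence of contractions with respect to $F$, and the iteration is (1.1). Corollary 3.6 completes the proof. □

**Remark 5.3** For $m=1$, $\beta_{n,1}=-1$, and $Ax=x-u$, the iteration above is (4.1). By Theorem 4.1, the hypothesis on $F$ in Theorem 5.2 cannot be weakened. It is exactly the condition under which the reflection $\beta_n=-1$ may be admitted in [1, Example 4.5], for all admissible weights and all functions $g$ describing $F$, without losing convergence.
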